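Claude

*Autonomous unpublished manuscript*

Research Note

# Nearly tight robust Bayes classifiers

**Abstract**

A naive Bayes classifier trained on an incomplete database yields one posterior probability for each way of filling in the missing entries. The Robust Bayes Classifier of Ramoni and Sebastiani encloses these probabilities in an interval, which is tight if every training case reports its class but can be almost vacuous otherwise. This paper determines how closely the tight interval can be approached when classes are missing too. Let $m$ be the number of attributes, $\rho$ the number of unlabelled cases divided by the smallest relevant smoothed frequency, and $L$ the input size. On the log-odds scale, the known interval can overshoot by order $m\rho$. For any fixed number of classes and any $k$, we compute in time $2^{O(k)}L^{O(1)}$ a subinterval that still contains all the posterior probabilities and overshoots by $O(m\rho^2/k)$. Polynomial time therefore gives $O(m\rho^2/\log L)$. The power of the logarithm cannot be raised unless 3SAT on $n$ variables is solvable in time $2^{O(n^{1-\delta})}$ for some $\delta>0$. For data drawn from a naive Bayes model, a second algorithm removes the dependence on $m$, whatever mechanism deletes the labels.

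*Keywords:* Bayes classifier; Missing class labels; Probability intervals; Approximation scheme

## 1. Introduction

A naive Bayes classifier (NBC) is trained by counting, class by class, the occurrences of each attribute value. When entries of the training set are missing for unknown reasons, these counts are undetermined, and a cautious classifier must allow for every completion of the data. The Robust Bayes Classifier (RBC) of Ramoni and Sebastiani [15] does so by bounding each estimate separately and propagating the bounds. Their main theorem gives an interval containing the posterior probabilities from all completions. They prove it tight when the class is always observed, and point out that it may otherwise be loose: the bounds let one unlabelled case join different classes for different attributes. Later work has not, to our knowledge, removed this difficulty. The exact methods of Zaffalon [17] and of Detavernier and De Bock [5] let the local distributions vary independently. Corani and Zaffalon [4] and Bian et al. [2] treat missing attribute values in labelled cases. Zaffalon [18] obtains exact bounds over all completions, but for the unrestricted joint frequencies rather than for the product that defines an NBC.

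This paper bounds the posterior probabilities under an arbitrary pattern of missing classes and attribute values. The first contribution, Theorem 2, is a deterministic approximation scheme for the tight interval. Its output always lies inside the RBC interval, its error is of second rather than first order in the proportion of missing labels, and this error is divided by $k$ at a cost exponential only in $k$. We also give a bound that does not grow with the number of attributes for data that follow the model, and a closed-form rule for ranking the classes. The second contribution is a lower bound showing that the trade-off between time and error in Theorem 2 is essentially optimal.

Several ingredients are borrowed. We use Maurey's sampling argument [14], two-point sampling [3], the exhaustive sampling and linearization of Arora et al. [1], and rounded sums as in multi-objective approximation [13]. The main new step, Lemma 3, steers a labelling toward prescribed frequencies while preserving several linear statistics exactly. It combines a random-order greedy analysis, in the spirit of Mathieu and Schudy [10], with dynamic programming over subsets [8].

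## 2. Naive Bayes classifiers

There are $q\geqslant2$ classes $c_1,\dots,c_q$ and $m\geqslant1$ attributes, each with at least two values. We fix the case $e=(e_1,\dots,e_m)$ to be classified, and say that an entry of attribute $i$ *matches* if it equals $e_i$. The prior consists of positive rational hyperparameters. We write $\alpha_h$ for that of $c_h$, $\alpha_{ih}$ for that of the pair $(e_i,c_h)$, and $\alpha_{ih+}$ for the total over all values of attribute $i$ in class $c_h$. A complete data set with frequencies $n(\cdot)$ gives $p(c_j\mid e)=S_j/\sum_hS_h$, where

$$S_h=[\alpha_h+n(c_h)]\prod_{i=1}^m\frac{\alpha_{ih}+n(e_i,c_h)}{\alpha_{ih+}+n(c_h)}.\tag{1}$$

The posterior log-odds of $c_j$ are $\Lambda_j=\log S_j-\log\sum_{h\ne j}S_h$. Every derivative $\partial\Lambda_j/\partial\log S_h$ lies in $[-1,1]$, so that for two complete data sets

$$|\Lambda_j-\Lambda_j'|\leqslant\sum_h|\log S_h-\log S_h'|.\tag{2}$$

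Now let $\mathcal D$ be an incomplete data set of $N$ cases. A *completion* replaces each missing entry by a possible value. Let $\underline\Lambda_j$ and $\overline\Lambda_j$ be the least and greatest values of $\Lambda_j$ over the completions.

**Definition 1** (*Slack*). An interval is *consistent* if it contains $p(c_j\mid e)$ for every completion. A consistent interval has *slack at most* $\varepsilon$ if the log-odds of its end points lie in $[\underline\Lambda_j-\varepsilon,\overline\Lambda_j+\varepsilon]$. It is *tight* if its slack is zero.

Slack $\varepsilon$ puts each end point within $\varepsilon/4$, and also within a factor $\exp(\varepsilon)$, of the tight one.

Let $\underline p$ and $\overline p$ denote the extreme values of a single estimate over the completions, and put $\underline P_h=\prod_i\underline p(e_i\mid c_h)$ and $\overline P_h=\prod_i\overline p(e_i\mid c_h)$. The result that we improve is the following.

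**Theorem 1** (Ramoni and Sebastiani [15, Theorems 2 and 3]). *The interval with end points*

$$\frac{\underline p(c_j)\underline P_j}{\underline p(c_j)\underline P_j+\max_{g\ne j}\{\overline p(c_g)\overline P_g+\sum_{h\ne j,g}\underline p(c_h)\overline P_h\}},\qquad\frac{\overline p(c_j)\overline P_j}{\overline p(c_j)\overline P_j+\sum_{h\ne j}\underline p(c_h)\underline P_h}$$

*is consistent. It is tight if no class is missing.*

Let $U$ be the set of unlabelled cases and $u=|U|$. In view of Theorem 1 we assume $u\geqslant1$. Let $\nu$ be the smallest of the numbers $\alpha_h+n(c_h)$ and $\alpha_{ih}+n(e_i,c_h)$, counted from the observed entries, and define

$$\rho=u/\nu,\qquad\kappa=(2m+1)\rho^2.$$

The input size $L$ is the length of the input plus the sum of the hyperparameters. Our algorithms use rational numbers of polynomial length, and need logarithms only to express their final bounds.

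## 3. Robust estimation

This section approximates the set of frequencies that can occur *jointly* in a completion. We first dispose of the missing attribute values. A *labelling* is a map $\sigma:U\to\{1,\dots,q\}$. Given a set $H$ of class indices, let $\mathcal D^H_\sigma$ be a completion with labels $\sigma$ in which a missing attribute value is made to match exactly when the class of its case belongs to $H$.

**Lemma 1.** *The value $\overline\Lambda_j$ is attained by some $\mathcal D^H_\sigma$ with $H=\{j\}$, and $\underline\Lambda_j$ by some $\mathcal D^H_\sigma$ with $H=\{h:h\ne j\}$.*

**Proof.** Once the labels are fixed, turning an entry of a case of class $c_h$ into a match increases $S_h$ and leaves every other $S_g$ unchanged. Moreover, $\Lambda_j$ increases with $S_j$ and decreases with $S_h$ for $h\neq j$. □

Fix $H$. Eq. (1) has $2m+1$ factors, which we index by a set $F_h$, these sets being disjoint. Put $\eta_f=1$ for the $m+1$ factors in the numerator and $\eta_f=-1$ for the others. In $\mathcal D^H_\sigma$, the factor $f\in F_h$ equals

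$$b_f+\sum_{r:\sigma(r)=h}z_{rf},$$

where $b_f\geqslant\nu$ and $z_{rf}\in\{0,1\}$ do not depend on $\sigma$.

Let $v_r(h)$ be the vector, indexed by all the factors, with coordinates $z_{rf}/b_f$ on $F_h$ and zero elsewhere. It is nonnegative and has Euclidean norm at most $R=\sqrt{2m+1}/\nu$. Note that $\kappa=u^2R^2$. For a labelling $\sigma$ of $U$, or of a subset of $U$, put $x(\sigma)=\sum_rv_r(\sigma(r))$. Then

$$\log S_h(\sigma)=\log S_h^0+\phi_h(x(\sigma)),\qquad\phi_h(x)=\sum_{f\in F_h}\eta_f\log(1+x_f),\tag{3}$$

with $S_h^0=\prod_{f\in F_h}b_f^{\eta_f}$. The next lemma covers the $q^u$ vectors $x(\sigma)$ by a short list.

**Lemma 2.** *For $1\leqslant k\leqslant u$, one can list in time $q^kL^{O(1)}$ a set $Y$ of at most $4u^2q^k$ nonnegative vectors of norm at most $2uR$, such that every labelling $\sigma$ satisfies $\|x(\sigma)-y\|^2\leqslant2\kappa/k$ for some $y\in Y$.*

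**Proof.** Choose a prime $P$ with $u<P\leqslant2u$. Regard $U$ as a subset of $\mathbb Z_P$, and put $v_r(h)=0$ for $r\notin U$. Let $Y$ consist of the vectors

$$y=\frac Pk\sum_{t=1}^kv_{a+tb}(h_t),\qquad a,b\in\mathbb Z_P,\quad h_1,\dots,h_k\in\{1,\dots,q\}.$$

Given $\sigma$, extended arbitrarily to $\mathbb Z_P$, draw $a,b$ uniformly and set $h_t=\sigma(a+tb)$. The indices $a+tb$ are uniform and pairwise independent. Hence $\mathbb E\,y=x(\sigma)$ and

$$\mathbb E\|y-x(\sigma)\|^2\leqslant\frac{P^2}{k}\cdot\frac{uR^2}{P}\leqslant\frac{2\kappa}k.$$

Some choice of $a,b$ satisfies the same bound. □

Closeness of the vectors alone controls Eq. (3) only to first order. To obtain an error quadratic in the distance, we must also reproduce the linear parts of all the $\phi_h$.

**Definition 2** (*Signature*). A *signature* assigns an integer vector $w_r(h)$ to each unlabelled case and each class, and the sum $w(\sigma)=\sum_rw_r(\sigma(r))$ to each labelling of a subset of $U$. Its *range* $W$ is the number of distinct values of these sums.

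Given a subset of $U$ and a cost that is additive over cases, we can find a cheapest labelling for every attainable value of $w$ in $O(uqW)$ steps. We add the cases one at a time, keeping one cheapest labelling for each value. We call this a *sweep*.

**Lemma 3.** *Let $1\leqslant k\leqslant u$, let $y\in Y$, and let $w$ be a signature of range $W$. In time $2^kW^2L^{O(1)}$ one can list at most $W$ labellings so that, for every labelling $\sigma$, the list contains a $\tau$ with $w(\tau)=w(\sigma)$ and*

$$\|x(\tau)-y\|\leqslant\|x(\sigma)-y\|+(4+2\sqrt2)\sqrt{\kappa/k}.$$

**Proof.** Split $U$ into $k$ blocks of at most $\lceil u/k\rceil\leqslant2u/k$ cases, and put $\beta=2uR/k$. If $\pi$ labels one block, then $x(\pi)$ and $y/k$ are nonnegative vectors of norm at most $\beta$. Therefore

$$\|x(\pi)-y/k\|^2\leqslant2\beta^2.\tag{4}$$

For each set $B$ of blocks, and each value $\omega$ of $w$ attainable on their union, we store one labelling $T(B,\omega)$ of that union with value $\omega$. Its *deviation* is

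$$d=x(T(B,\omega))-|B|\,y/k.$$

We start from the empty labelling and proceed by increasing $|B|$. For each stored entry, with deviation $d$, and each block $l\notin B$, we sweep block $l$ with the cost $\langle d,x(\pi)\rangle$. Each resulting $\pi$, joined to $T(B,\omega)$, is a candidate for the entry $(B\cup\{l\},\omega+w(\pi))$. Each entry keeps a candidate whose deviation has least norm. By induction every attainable entry is filled. We output the entries for the set of all blocks. The time bound follows because there are at most $2^kW$ entries.

Now fix $\sigma$, and let $x_l$ be the contribution of block $l$ to $x(\sigma)$. Let $d_B$ be the deviation of the entry $(B,\omega)$ in which $\omega$ is the value of $w$ on the restriction of $\sigma$ to the blocks in $B$. This vector depends only on the set $B$.

When that entry is extended by block $l$, the sweep returns a $\pi$ that has the same value of $w$ as $\sigma$ has on this block, and that satisfies $\langle d_B,x(\pi)\rangle\leqslant\langle d_B,x_l\rangle$. The resulting candidate competes for the entry defining $d_{B\cup\{l\}}$. By Eq. (4),

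$$\|d_{B\cup\{l\}}\|^2\leqslant\|d_B+x(\pi)-y/k\|^2\leqslant\|d_B\|^2+2\langle d_B,x_l-y/k\rangle+2\beta^2.\tag{5}$$

We average Eq. (5) over a uniformly random order of the blocks. Let $B_t$ be the set of the first $t$ blocks, and put $D_t=(\mathbb E\|d_{B_t}\|^2)^{1/2}$. Given $B_t$, with $t<k$, the expected contribution of the next block is the mean $\mu_t$ of the $k-t$ remaining vectors $x_l$. These form a sample without replacement from vectors of norm at most $\beta$, so that

$$\mathbb E\|\mu_t-x(\sigma)/k\|^2\leqslant\beta^2/(k-t).$$

Put $a_t=\|x(\sigma)-y\|/k+\beta/\sqrt{k-t}$. The triangle and Cauchy–Schwarz inequalities give

$$D_{t+1}^2\leqslant D_t^2+2D_ta_t+2\beta^2\leqslant(D_t+a_t)^2+2\beta^2.$$

Since $D_0=0$, induction gives $D_t\leqslant a_0+\dots+a_{t-1}+\beta\sqrt{2t}$. Using $\sum_{i=1}^ki^{-1/2}\leqslant2\sqrt k$, we obtain

$$D_k\leqslant\|x(\sigma)-y\|+(2+\sqrt2)\beta\sqrt k.$$

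The set $B_k$ is not random. Hence $D_k=\|x(\tau)-y\|$, where $\tau$ is the output with $w(\tau)=w(\sigma)$. Finally, $\beta\sqrt k=2\sqrt{\kappa/k}$. □

## 4. Robust classification

We now turn these lists of labellings into posterior probability intervals, use them to rank the classes, and then ask whether a smaller slack is achievable.

### 4.1. Posterior probability intervals

For a nonnegative vector $y$ and $\gamma>0$, put $g_r(h)=\langle\nabla\phi_h(y),v_r(h)\rangle$. The *tangent signature* at $y$ with step $\gamma$ takes for $w_r(h)$ the vector of $\mathbb Z^q$ with $\lfloor g_r(h)/\gamma\rfloor$ in position $h$ and zeros elsewhere. As $|g_r(h)|\leqslant(2m+1)/\nu$, the coordinates of every sum $w(\sigma)$ have absolute value at most

$$u+\frac{u(2m+1)}{\nu\gamma}.\tag{6}$$

**Lemma 4.** *If the tangent signature takes the same value on $\sigma$ and $\tau$, then*

$$\sum_h|\log S_h(\sigma)-\log S_h(\tau)|\leqslant2u\gamma+\tfrac12\|x(\sigma)-y\|^2+\tfrac12\|x(\tau)-y\|^2.$$

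**Proof.** The second derivative of $\log(1+t)$ has absolute value at most $1$ for $t\geqslant0$. So, for $x\geqslant0$, replacing $\phi_h(x)$ by its tangent at $y$ causes an error of at most $\frac12\sum_{f\in F_h}(x_f-y_f)^2$. Summing over $h$, for $\sigma$ and for $\tau$, gives the last two terms. For the linear parts, we have

$$\langle\nabla\phi_h(y),x(\sigma)\rangle=\sum_{r:\sigma(r)=h}g_r(h).$$

This differs from $\gamma$ times coordinate $h$ of $w(\sigma)$ by at most $\gamma|\sigma^{-1}(h)|$. These errors total at most $u\gamma$ for each of the two labellings. □

The next theorem is the main result.

**Theorem 2.** *Let $\mathcal D$ be any incomplete data set and $k\geqslant1$ an integer. A deterministic algorithm running in time $(2q)^kL^{O(q)}$ returns, for each class, a consistent interval that is contained in the interval of Theorem 1 and has slack at most*

$$\frac{36\kappa}{k}=\frac{36(2m+1)\rho^2}{k}.$$

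*It also returns, for each end point, a completion whose log-odds are within this distance of it. If $u\leqslant k$, the interval is tight.*

**Proof.** If $u\leqslant k$, we try all the labellings and apply Lemma 1. Otherwise, fix $j$ and one of the two sets $H$ of Lemma 1. For each $y\in Y$, apply Lemma 3 to the tangent signature at $y$ with step $\gamma=\kappa/(2uk)$. The bound in Eq. (6) is then $u+2k\nu$, so that $W=L^{O(q)}$. The total time is $(2q)^kL^{O(q)}$.

Let $\sigma$ be any labelling, and take $y$ from Lemma 2. The list for $y$ contains a $\tau$ with $w(\tau)=w(\sigma)$ and

$$\|x(\tau)-y\|^2\leqslant(4+3\sqrt2)^2\kappa/k\leqslant68\kappa/k.$$

Lemma 4 now gives

$$\sum_h|\log S_h(\sigma)-\log S_h(\tau)|\leqslant(1+1+34)\,\kappa/k.\tag{7}$$

Let $\Lambda^+$ be the greatest value of $\Lambda_j$ on the listed completions for $H=\{j\}$. Let $\Lambda^-$ be the least value on those for the complementary set. By Lemma 1 and Eqs. (2) and (7),

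$$\Lambda^+\leqslant\overline\Lambda_j\leqslant\Lambda^++36\kappa/k,\qquad\Lambda^--36\kappa/k\leqslant\underline\Lambda_j\leqslant\Lambda^-.$$

The interval with log-odds $[\Lambda^--36\kappa/k,\ \Lambda^++36\kappa/k]$ is therefore consistent and has the stated slack. So does its intersection with the interval of Theorem 1, which we return together with the completions attaining $\Lambda^\pm$. □

For fixed $q$, the choice $k=\lceil\log L\rceil$ gives slack $O(m\rho^2/\log L)$ in polynomial time. Any fixed slack $\varepsilon>0$ is thus reached in polynomial time whenever $\kappa=O(\log L)$, by taking $k=\lceil36\kappa/\varepsilon\rceil$.

The factor $m$ can be removed when the data resemble a sample from a naive Bayes model. Let $Z^+$ and $Z^-$ be the $u\times m$ zero–one matrices recording the matches of the unlabelled cases, with missing values read as $1$ and as $0$, respectively. Let $\mathbf n_g\in\mathbb Z^m$ be the vector of observed frequencies $n(e_i,c_g)$, and let $\Pi$ be the projector onto the orthogonal complement of $\mathbf n_1,\dots,\mathbf n_q$. Let $\lambda$ be the least positive integer bounding the operator norms of $Z^+\Pi$ and $Z^-\Pi$. It can be found in polynomial time by testing rational matrices for positive semidefiniteness.

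**Theorem 3.** (i) *For every incomplete data set, consistent intervals of slack at most $3u\lambda^2/\nu^2$ can be computed in time $L^{O(q^2)}$.*

(ii) *Suppose that $m\leqslant N$ and that, given the true classes, all attribute entries are independent, with distributions depending only on the attribute and the class. With probability at least $1-2\exp(-N)$, the following holds for every $a>0$ and every deletion of class labels that leaves all $n(e_i,c_h)\geqslant aN$: the slack in* (i) *is $O(a^{-3}u/N)$, with an absolute constant.*

**Proof.** (i) Put $\zeta=u\lambda^2/\nu^2$. Given $H$, let $Z_h=Z^+$ for $h\in H$ and $Z_h=Z^-$ otherwise. Let $I_h(\sigma)\in\{0,1\}^U$ indicate the cases labelled $h$. The *profile* of $\sigma$ consists of the integers $|\sigma^{-1}(h)|$ and $\langle\mathbf n_g,Z_h^{\mathsf T}I_h(\sigma)\rangle$, for all $g$ and $h$. It is a signature of range $L^{O(q^2)}$.

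Suppose that $\sigma$ and $\tau$ have the same profile. They agree on the factors of Eq. (1) that depend only on class sizes. Their numbers of matches in class $c_h$ differ by $Z_h^{\mathsf T}(I_h(\sigma)-I_h(\tau))$, and $\Pi$ fixes this vector. Hence

$$\|x(\sigma)-x(\tau)\|^2\leqslant\frac{\lambda^2}{\nu^2}\sum_h\|I_h(\sigma)-I_h(\tau)\|^2\leqslant2\zeta.$$

A sweep finds one labelling for each profile. For each of these, with vector $y$, a second sweep finds one labelling for each joint value of the profile and of the tangent signature at $y$ with step $\zeta/(2u)$. By Eq. (6) and $\lambda\geqslant1$, the range is still $L^{O(q^2)}$. For any $\sigma$, take the $y$ belonging to its profile and the listed $\tau$ with the same joint value. Lemma 4 bounds the left side of Eq. (7) by $3\zeta$, and we conclude as in Theorem 2.

(ii) Let $\Xi$ be the $N\times m$ matrix of match indicators of the complete data, minus their expectations given the classes. A matrix with independent centred entries in $[-1,1]$ has norm $O(\sqrt N+\sqrt m+t)$ with probability at least $1-2\exp(-t^2)$ [16, Theorem 4.4.5]. Taking $t=\sqrt N$, we may assume $\|\Xi\|=O(\sqrt N)$. This event does not involve the deletion.

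Let $\xi_r$ be row $r$ of $\Xi$, and let $\bar\xi_g$ be the mean of the rows still labelled $c_g$. There are at least $aN$ such rows, so $\|\bar\xi_g\|\leqslant\|\Xi\|/\sqrt{aN}$. If case $r$ has true class $c_g$, its row in $Z=Z^+=Z^-$ equals $\mathbf n_g/n(c_g)+\xi_r-\bar\xi_g$. The projector annihilates the first term. Therefore

$$\|Z\Pi\|\leqslant\|\Xi\|\bigl(1+\sqrt{u/(aN)}\bigr)=O\bigl(\sqrt{N/a}\bigr),$$

and the claim follows from $\nu\geqslant aN$. □

### 4.2. Ranking classes

Let $\overline\Lambda_{hj}$ be the maximum of $\log(S_h/S_j)$ over the completions. Every completion makes $c_j$ the unique most probable class exactly when $\overline\Lambda_{hj}<0$ for all $h\ne j$. This is the credal dominance criterion of [17]. These pairwise quantities can be approximated without exponential dependence on $q$. Take $H=\{h\}$, put $t_r(g)=\sum_{f\in F_g}\eta_fz_{rf}/b_f$, and define

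$$M_{hj}=\log\frac{S^0_h}{S^0_j}+\frac{\log(1+\rho)}{\rho}\sum_{r\in U}\max\{t_r(h),-t_r(j),0\}+\frac\kappa8,\tag{8}$$

where the zero is omitted from the maximum if $q=2$.

**Theorem 4.** *For any number of classes, $\overline\Lambda_{hj}\leqslant M_{hj}\leqslant\overline\Lambda_{hj}+\kappa/4$. Moreover, an upper bound exceeding $\overline\Lambda_{hj}$ by at most $36\kappa/k$ can be computed in time $6^kL^{O(1)}$.*

**Proof.** As in Lemma 1, the maximum is attained by some $\mathcal D^H_\sigma$. The coordinates of $x(\sigma)$ lie in $[0,\rho]$, and on this interval

$$0\leqslant\log(1+t)-t\log(1+\rho)/\rho\leqslant\rho^2/8.$$

In $\phi_h-\phi_j$, exactly $2m+1$ logarithms carry each sign. Replacing them by their chords therefore changes the value by at most $\kappa/8$. The resulting function is additive over the cases, and maximizing it case by case gives the first claim.

For the second, merge all the other classes into one class with no factors, whose vectors $v_r$ are zero. The proof of Eq. (7) then applies with at most three classes. □

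Assigning $e$ to $c_j$ when all these bounds are negative never contradicts a completion. It classifies every case whose worst-case margin exceeds the error of the bounds. For two classes, Eq. (8) gives a closed-form interval of slack at most $\kappa/4$ in $O(Nm)$ operations.

### 4.3. Which slack?

We use the following *gap problem*, with absolute constants $\delta_0\in(0,1)$ and $\Delta$. The input is a formula $\Phi$ with $\ell$ clauses of three literals, in which each variable occurs at most $\Delta$ times. With $\mathrm{sat}(\Phi)$ the largest number of simultaneously satisfiable clauses, the task is to distinguish $\mathrm{sat}(\Phi)=\ell$ from $\mathrm{sat}(\Phi)\leqslant(1-\delta_0)\ell$. By [6,12], the constants can be chosen so that 3SAT instances of size $n$ reduce to this problem in polynomial time, with $\ell\leqslant n(\log n)^{O(1)}$.

The hypothesis *Almost-ETH* states that, for every $\delta>0$, 3SAT on $n$ variables cannot be solved in time $2^{O(n^{1-\delta})}$. By sparsification [9], it excludes time $2^{O(\ell^{1-\delta})}$ for the gap problem; see [19, Section 2.2]. We do not assume the stronger Exponential Time Hypothesis, which was recently refuted (see [11]).

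**Theorem 5.** *Fix $\varepsilon\geqslant1$, $\rho_0>0$ and $\delta\in(0,1)$. The following hold even for two classes, binary attributes that are never missing, and $\rho\leqslant\rho_0$.*

(i) *It is NP-hard to distinguish $\overline\Lambda_1\geqslant2\varepsilon$ from $\overline\Lambda_1\leqslant-2\varepsilon$, and hence to achieve slack $\varepsilon$.*

(ii) *Under Almost-ETH, no algorithm achieves slack $\kappa/k$ for all $k$ in time $2^{O(k^{1-\delta})}L^{O(1)}$.*

(iii) *Under Almost-ETH, no polynomial-time algorithm achieves slack $O(\kappa/(\log L)^{1+\delta})$.*

**Proof.** We encode $\mathrm{sat}(\Phi)$ as the maximum of a sum of squares, and then realize this sum as a posterior log-odds.

Let $G$ have a vertex for each of the $3\ell$ occurrences of literals. Join two occurrences if they share a clause or are opposite. The independence number of $G$ is $\mathrm{sat}(\Phi)$, and its degrees satisfy $2\leqslant d_a\leqslant\Delta+2$. Attach $d_a-2$ new pendant vertices to each vertex $a$. The resulting graph $G'$ has bounded degree and $V=\Theta(\ell)$ vertices. Let $y\in\{\pm1\}^V$ equal $1$ on the pendant vertices, and let $I$ be the set of vertices of $G$ where $y_a=1$. Writing the indicator of $I$ as $(1+y)/2$ gives

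$$-\sum_{ab\in E(G')}y_ay_b=4\bigl(|I|-|E(I)|\bigr)-6\ell+|E(G)|,$$

where $E(I)$ is the set of edges inside $I$. The maximum of $|I|-|E(I)|$ is $\mathrm{sat}(\Phi)$, since deleting one end of each such edge leaves an independent set.

Colour the edges of $G'$ properly with $\chi=O(1)$ colours, and take a Hadamard matrix whose order $K\in[V,2V)$ is a power of two. For each colour, give distinct columns to the vertices, except that the two ends of an edge of that colour receive one column and its negative. The rows of these $\chi$ matrices form a list $\mathcal G$ of $\chi K$ vectors in $\{\pm1\}^V$. By orthogonality of the columns,

$$Q(y):=\frac1K\sum_{g\in\mathcal G}\langle g,y\rangle^2=\chi\|y\|^2-2\sum_{ab\in E(G')}y_ay_b.$$

Let $y$ range over $[-1,1]^V$ with the pendant coordinates fixed at $1$. As $Q$ is convex, its maximum is attained at a sign vector, and so equals

$$Q_0+8\,\mathrm{sat}(\Phi),\qquad Q_0=\chi V-12\ell+2|E(G)|.\tag{9}$$

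Here $0\leqslant Q_0=O(\ell)$, because $\chi\geqslant3$ and $V,|E(G)|\geqslant3\ell$.

The data set depends on positive integers $s$, $J$ and $1/\theta$, and on an integer $t\geqslant0$. Put $n=sV/\theta$. Attributes take the values $\pm1$, and $e=(1,\dots,1)$. The prior is uniform, with $1/2$ for each class and $1/4$ for each pair. For each $g\in\mathcal G$ there are $J$ *main* attributes of type $g$ and $J$ of type $-g$. There are also $t+1$ *offset* attributes. The cases are as follows.

- Class $c_1$ has $2n$ cases equal to $1$ on all main attributes and $2n$ equal to $-1$. Class $c_2$ has $n$ of each kind. On each offset attribute, exactly $n$ of these cases in each class equal $1$.
- Each vertex $a$ has $s$ *positive* cases, with value $\pm g_a$ on attributes of type $\pm g$, and $s$ *negative* cases with the opposite values. All of them equal $-1$ on the offset attributes.
- If $a$ is pendant, its positive cases are labelled $c_1$ and its negative cases $c_2$. Otherwise its cases are unlabelled.

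Thus $\nu\geqslant n$ and $\rho\leqslant2\theta$.

In a completion, let $sy_a$ be the number of positive cases of $a$ in class $c_1$ minus the number of its negative cases in that class. The same difference in class $c_2$ is $-sy_a$. The vector $y$ lies in the box above, and every sign vector of that box occurs. With $N_h=n(c_h)+1/2$, the estimates for an attribute of type $g$ are $\frac12(1+s\langle g,y\rangle/N_1)$ and $\frac12(1-s\langle g,y\rangle/N_2)$. Those for an offset attribute are $(n+1/4)/N_h$. Hence

$$\Lambda_1=-t\log\frac{N_1}{N_2}+J\sum_{g\in\mathcal G}\log\frac{1-s^2\langle g,y\rangle^2/N_1^2}{1-s^2\langle g,y\rangle^2/N_2^2}.$$

We have $N_1=4n(1+O(\theta))$, $N_2=2n(1+O(\theta))$ and $s|\langle g,y\rangle|\leqslant\theta n$. With absolute implied constants, it follows that

$$\Lambda_1=-t(\log2+O(\theta))+(1+O(\theta))\,\Gamma Q(y),\qquad\Gamma=\frac{3JK\theta^2}{16V^2}.$$

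Put $T=\Gamma\ell=\Theta(J\theta^2)$. Choose $t=O(T)$ so that $t\log2$ is within $1$ of $\Gamma(Q_0+8\ell-4\delta_0\ell)$. By Eq. (9),

$$\Bigl|\overline\Lambda_1-8\Gamma\bigl(\mathrm{sat}(\Phi)-\ell+\delta_0\ell/2\bigr)\Bigr|\leqslant1+O(\theta T).$$

First fix $\theta\leqslant\rho_0/2$ so small that the last term is at most $\delta_0T$. Then fix the constant $J$ so large that $\delta_0T\geqslant\varepsilon\geqslant1$ for all $\Phi$. The two cases of the gap problem now give $\overline\Lambda_1\geqslant2\varepsilon$ and $\overline\Lambda_1\leqslant-2\varepsilon$. Moreover, $m=O(\ell)$, $\kappa=O(\ell)$ and $L\geqslant s$, and the construction takes time polynomial in $\ell$ and $s$.

Taking $s=1$ proves (i), and taking also $k=\lceil\kappa\rceil$ proves (ii). For (iii), take $\log_2s=\lceil\ell^{1/(1+\delta/2)}\rceil$. Then $\kappa/(\log L)^{1+\delta}\to0$ as $\ell\to\infty$, and the supposed algorithm would solve the gap problem in time $2^{O(\ell^{1/(1+\delta/2)})}$. □

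The restriction to a fixed number of classes cannot be dropped either.

**Theorem 6.** *If $q$ is part of the input, no polynomial-time algorithm achieves slack $O(\kappa)$, unless* P = NP.

**Proof.** Given $v$ triples covering $u\leqslant3v$ elements, it is NP-hard to find the largest number $\mu$ of disjoint triples [7]. Put $n=v^5$ and $J=n\lceil\log_2(10v)\rceil$. Create a class $c_0$ and one class for each triple, each with $2n^2$ labelled cases, and set all hyperparameters to $1$. Each element $r$ receives one unlabelled case and $J$ binary attributes, on which this case matches and the other unlabelled cases do not. These attributes have $n-1$ labelled matches in the classes of the triples containing $r$, and $n^2-1$ in the other classes. Then $\nu=n$ and $\kappa=o(1/v)$.

The classes of the triples share the same value $S^0_h$. In each class, the factors with $b_f\geqslant n^2$ change $\log S_h$ by at most $(2m+1)u/n^2\leqslant\kappa$ in total. Put $X=(1+1/n)^J\geqslant10v$, and let $d_h$ count the elements of triple $h$ whose cases are labelled $h$. Up to a factor $\exp(\pm2\kappa)$, the quantity $\exp(-\Lambda_0)$ is a known constant times $\sum_hX^{d_h-3}$. The triples with $d_h=3$ are disjoint, and every disjoint family can be labelled in this way. So the maximum of the sum lies in $[\mu,\mu+0.1]$. Knowing $\underline\Lambda_0$ within $o(1/v)$ therefore determines $\mu$. □

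## 5. Evaluation

This section compares the intervals analytically, on a family of data sets where the posterior probabilities can be written down.

### 5.1. Materials and methods

Take two classes, an even number $m$ of binary attributes, and the uniform prior of Theorem 5. Class $c_1$ has $2n$ cases that match on every attribute and $2n$ that match on none. Class $c_2$ has $n$ of each kind. There are $u\leqslant n$ unlabelled cases, which match on exactly the first $m/2$ attributes. Put $B_1=4n+1/2$ and $B_2=2n+1/2$. Here $\rho=u/(n+1/4)$.

### 5.2. Results and discussion

A completion that sends $u_h$ unlabelled cases to $c_h$ has

$$\Lambda_1=\log\frac{B_1+u_1}{B_2+u_2}+\frac m2\log\frac{1-u_1^2/(B_1+u_1)^2}{1-u_2^2/(B_2+u_2)^2}=\log2+O(\rho+m\rho^2).$$

The upper end point of Theorem 1, on the other hand, has log-odds

$$\log\frac{B_1+u}{B_2}+\frac m2\log\frac{1+u/(B_1+u)}{1-u/(B_2+u)}=\log2+\tfrac38m\rho+O(\rho+m\rho^2).$$

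Likewise, its lower end point has log-odds $\log2-\frac38m\rho+O(\rho+m\rho^2)$. For large $m$ and small $\rho$, its slack is thus of order $m\rho$. With two classes, Theorem 1 is exact for estimates that vary independently within their intervals, so no method that lets them vary in this way can do better.

Let $m\to\infty$ with $\rho$ of order $m^{-3/4}$. The RBC interval tends to $[0,1]$, whereas the intervals of Theorems 2 and 4 shrink to the point $2/3$. The difference is already visible for $m=1000$, $n=10000$ and $u=100$, where fewer than $0.2\%$ of the labels are missing. Theorem 1 gives approximately $[0.046,0.988]$ and leaves the case undecided. The closed form in Eq. (8) gives an interval inside $[0.65,0.69]$ and certifies the class $c_1$.

## 6. Conclusions

Missing class labels tie the estimates of an NBC together, and bounding these estimates separately can lose almost all the information in the data. For a fixed number of classes, treating them jointly reduces the slack achievable in polynomial time from order $m\rho$ to $O(m\rho^2/\log L)$, with no assumption on the missing data mechanism. Tight intervals are NP-hard to compute, and under Almost-ETH the power of the logarithm is optimal.

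The constants in Theorem 2 have not been optimized, and we have not tested the algorithms on real databases. Eq. (8) is the natural first bound to use in practice. Our lower bounds concern small $\rho$, and the best dependence on $\rho$ when the unlabelled cases greatly outnumber the labelled ones remains open.
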